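# Pricing Value Functions in Best-of-N Samples: Sharp Limits of Iterative Reweighting on Random Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Reweight-then-Optimize (IRO) steers a frozen language model with a growing list of value functions. Its exponential saving over Best-of-N (BoN) assumes that their weighted sum is close to the optimal value function. We determine how far $t$ exact value functions get when the $A^H$ responses of length $H$ have random rewards, and each token is chosen from the values of the candidate next tokens.

Suppose first that the rewards are exchangeable and that all policies, including the initial one, are deterministic. Then the best update rule has exactly the reward distribution of BoN with $N=\sum_{j\le t}\binom Hj(A-1)^j$ distinct responses.

Now take a fixed vocabulary, a uniform base model and independent standard Gaussian rewards. The same $N$ gives the best expected reward of deterministic updates, to leading order as $t\to\infty$. Exponential reweighting with fixed coefficients bounded by a constant earns at most $(1+o(1))\sqrt{t\log t}$, whatever the horizon. A variant of IRO that applies each value function on its own window of positions attains this bound for $t\log t\le2H\log A$. A constant fraction of the optimal reward therefore takes $\Theta(H)$ value functions in the first class and $\Theta(H/\log H)$ in the second. We find both constants, and show that the classes cross at $t=H^{2/3+o(1)}$.

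## 1 Introduction

A frozen language model can be aligned at test time in two ways. BoN draws many responses and keeps the one that a reward model prefers. Value-guided decoding scores partial responses and steers generation as it proceeds (Mudgal et al., 2024). Zhang et al. (2025) iterate the second approach. Their method, IRO, evaluates the current guided policy, adds the new value function to a list, and reweights the base model by the whole list.

They give two guarantees. Their Theorem 1 bounds the suboptimality after many rounds. Their Proposition 1 considers a uniform base model with a unique optimal response, and concludes that guided generation is exponentially cheaper than BoN. It assumes that a weighted sum of the value functions approximates the optimal value function $V^*$.

Each round of IRO trains and stores another model, and the experiments stop at three. Neither guarantee says what a list of a given length is worth in BoN samples. Known lower bounds for policy mirror descent do not say so either, since they concern specially built MDPs (Johnson et al., 2023). Appendix A discusses earlier work.

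**Research Question and Contributions.** We keep the tree of responses from that proposition, place the rewards at random, and grant exact policy evaluation.

> How many BoN samples are $t$ value functions worth, and how much can a better update rule add?

We study two classes of rules. *Hard* schemes choose each token deterministically from the values of the candidate next tokens. *Soft* schemes reweight the base model exponentially, with bounded coefficients.

**(1) An exact law.** For exchangeable rewards and a deterministic initial policy, the best hard scheme equals BoN in distribution. Here $N$ is the volume of a Hamming ball of radius $t$. The number of value functions needed to find a unique optimal response is exactly $\mathrm{Binomial}(H,1-1/A)$. Test-time beam search of width $K$ also has an exact law, and multiplies $N$ by at most $K$. For fixed $t$, the saving over BoN is thus polynomial in $H$.

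**(2) A stochastic base model does not change this rate.** For Gaussian rewards and a uniform base model, the same $N$ gives the best expected reward of hard schemes up to $O(\sqrt{\log H})$.

**(3) A sharp limit for soft schemes.** In the Gaussian model, a soft scheme with coefficients bounded by a constant earns at most $(1+o(1))\sqrt{t\log t}$, for every $H$. This covers IRO whenever its temperatures are bounded below. A windowed variant of IRO attains the bound for $t\log t\le2H\log A$. It reaches a constant fraction of the optimal reward with $\Theta(\log H)$ times fewer value functions than any hard scheme, including policy iteration.

We also give a weaker limit on soft schemes that holds for every base model. Finally, we show that some restriction on the update rule is necessary: with unrestricted rules and exact arithmetic, two value functions suffice.

## 2 Preliminaries and Problem Formulation

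### 2.1 Notations and Preliminaries

**The token tree.** Fix a prompt, a horizon $H\ge2$ and a vocabulary $\mathcal A$ of size $A\ge2$. The prefixes form a tree in which the children of $s$ are $sa$, for $a\in\mathcal A$. The *height* of $s$ is $H-|s|$. A leaf $y$ is a complete response and has reward $r(y)$.

For a policy $\pi$, let $V^\pi(s)$ be the mean reward when $\pi$ completes $s$. Let $J(\pi)$ be the value at the root, and put $J^*=\max_yr(y)$. These quantities are functions of the random rewards, and $\mathbb E$ averages over the rewards. Logarithms are natural unless a base is shown. For a vector $z$, write $\operatorname{osc}z=\max z-\min z$.

**Best-of-N.** Fix an enumeration of the leaves. Let $\mathrm{BoN}(N)$ be the largest reward among the first $N$ of them, or among all of them if $N>A^H$. For independent standard Gaussian rewards and $N\le A^H$, its mean is $\sqrt{2\log N}+O(1)$. Define

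$$N_t(k)=\sum_{j=0}^t\binom kj(A-1)^j,\qquad N_t=N_t(H).$$

### 2.2 Reweighting by a Sequence of Value Functions

A scheme starts from a policy $\pi_0$ and produces $\pi_1,\pi_2,\dots$. Write $V_i=V^{\pi_i}$. The policy $\pi_t$ uses the $t$ value functions $V_0,\dots,V_{t-1}$. With exact evaluation, the update analyzed by Zhang et al. is

$$\pi_t(a\mid s)\ \propto\ \pi_0(a\mid s)\exp\Big(\sum_{i<t}V_i(sa)/\beta_i\Big).\tag{1}$$

In both classes below, the scheme is fixed before the rewards are drawn.

**Hard schemes.** For $t\ge1$, the policy $\pi_t$ is deterministic. Its token $\pi_t(s)$ is a function of the numbers $V_i(sa)$, for $i<t$ and $a\in\mathcal A$. The function is arbitrary and may depend on $t$ and $s$.

One example picks the token with the largest weighted sum of values, which is the score used in the implementation of IRO. Another is the *greedy scheme*, or policy iteration:

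$$\pi_t(s)=\arg\max_aV_{t-1}(sa),$$

with ties broken in a fixed order.

**Soft schemes.** For $\eta>0$, an *$\eta$-soft scheme* sets, at a prefix $s$ of height $k$,

$$\pi_t(a\mid s)\ \propto\ \pi_0(a\mid s)\exp\Big(\sum_{i<t}w_{t,i,k}V_i(sa)\Big),\qquad |w_{t,i,k}|\le\eta.\tag{2}$$

This includes (1) whenever all $\beta_i\ge1/\eta$. It also allows negative coefficients, changes to old coefficients, and coefficients that vary along the response.

In both classes, the policies and values at $s$ depend only on the rewards below $s$.

## 3 The Proposed Algorithm

The greedy scheme will turn out to be the best hard scheme. It commits to a token at every prefix in its first round. After that, an excellent response is invisible from any prefix whose policy does not lead to it.

A uniform policy keeps that response visible through averages, although the signal shrinks by a factor $A$ per level. Algorithm 1 therefore works backward from the end of the response. Each round reweights only as many positions as the signal can cross, and leaves the earlier positions uniform.

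> **Algorithm 1: Windowed IRO**
>
> **Input:** a number of rounds $t$, a coefficient $\eta$, and the uniform policy $\pi_0$.
>
> 1. Set $\ell=\lfloor\log_A(\sqrt t/\log^3t)\rfloor$, $\ t_2=\lfloor t/\log t\rfloor$, $\ t_1=t-t_2$ and $k_0=0$.
> 2. For $i=0,\dots,t-1$:
>    - Set $k_{i+1}=k_i+\ell$ if $i<t_1$, and $k_{i+1}=k_i+1$ otherwise.
>    - Evaluate $V_i=V^{\pi_i}$.
>    - At heights in $(k_i,k_{i+1}]$, set $\pi_{i+1}(a\mid s)\propto\exp(\eta V_i(sa))$. At other heights, set $\pi_{i+1}=\pi_i$.
> 3. Return $\pi_t$.

**Remark 3.1.** The algorithm is an $\eta$-soft scheme, and it consults at most one value function at each position. Its windows fit in the response when $\ell\ge1$ and $t\log t\le2H\log A$, because then $k_t\le t\ell\le H$. The parameters are chosen for the asymptotic analysis and require $t$ to be large.

## 4 Theoretical Analysis

We first find the best reward in each class. We then add test-time search and compare with BoN.

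### 4.1 Performance Analysis

We use two models of a typical instance.

**Assumption 1 (Exchangeable rewards, deterministic start).** The joint law of the rewards is invariant under permutations of the leaves, and the maximizer is almost surely unique. The policy $\pi_0$ is fixed and deterministic.

This covers independent rewards with any common continuous law. It also covers any list of distinct rewards placed in random order. The policy $\pi_0$ could be any frozen model, decoded greedily or with a fixed seed at each prefix.

**Assumption 2 (Gaussian rewards, uniform start).** The rewards are independent standard Gaussians, and $\pi_0$ is uniform.

Under Assumption 2 the greedy scheme almost surely meets no ties. By induction on $t$, it is then the limit of (1) with $\beta_i=\epsilon^{i+1}$ as $\epsilon\to0$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) For every hard scheme and $0\le t\le H$, the reward $J(\pi_t)$ is stochastically dominated by $\mathrm{BoN}(N_t)$, and $\Pr[J(\pi_t)=J^*]\le N_t/A^H$.*

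*(b) For the greedy scheme, $(J(\pi_t))_{t=0}^H$ has the same joint law as $(\mathrm{BoN}(N_t))_{t=0}^H$. The first $t$ with $J(\pi_t)=J^*$ has law $\mathrm{Binomial}(H,1-1/A)$.*

The optimal value function would be worth all $A^H$ responses. A list of length $t$ is worth a Hamming ball of radius $t$. On the tree that Zhang et al. use as an illustration, with $A=2$ and $H=4$, the successive values of $N_t$ are $1,5,11,15,16$.

The theorem also applies to a tree of chunks with a fixed set of distinct candidates at each prefix. With 128 chunks and four candidates, three value functions are worth exactly $9{,}290{,}689$ of the $4^{128}$ responses.

A stochastic start could behave very differently, since $V_0$ then averages over all leaves. If one leaf has reward 1 and the rest have reward 0, then $V_0$ alone locates it. For Gaussian rewards this advantage disappears.

**Theorem 2.** *Suppose Assumption 2 holds. There is a constant $C=C(A)$ such that, for $1\le t\le H$, every hard scheme satisfies*

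$$\mathbb EJ(\pi_t)\le\sqrt{2\log N_t}+C\sqrt{\log H}.$$

*The greedy scheme satisfies $\mathbb EJ(\pi_t)\ge\sqrt{2\log N_t}-C\sqrt{\log H}$.*

Soft schemes obey a different law.

**Theorem 3.** *Suppose Assumption 2 holds. There are constants $C$ and $t_0$, depending only on $A$ and $\eta$, such that the following hold for $t\ge t_0$.*

*(a) For every $H$, every $\eta$-soft scheme satisfies*

$$\mathbb EJ(\pi_t)\le\Big(1+C\frac{\log\log t}{\log t}\Big)\sqrt{t\log t}.$$

*(b) If $t\log t\le2H\log A$, then Algorithm 1 satisfies*

$$\mathbb EJ(\pi_t)\ge\Big(1-C\frac{\log\log t}{\log t}\Big)\sqrt{t\log t}.$$

In terms of expected reward, $t$ soft rounds are worth $N=t^{(1/2+o(1))t}$ samples. Neither the horizon nor the constant $\eta$ affects the leading term. Informally, the responses that matter have rewards of order $\sqrt{t\log t}$, so each round can detect them in an average of about $\sqrt t$ subtrees.

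Let $h_A(\tau)=\tau\log_A(A-1)-\tau\log_A\tau-(1-\tau)\log_A(1-\tau)$. This function increases from 0 to 1 on $[0,1-1/A]$.

**Corollary 1.** *Suppose Assumption 2 holds. Fix $A$ and $\eta$, and let $H\to\infty$.*

*(a) For fixed $\alpha\in(0,1)$, the least $t$ for which some scheme attains $\mathbb EJ(\pi_t)\ge\alpha\,\mathbb EJ^*$ is*

$$\big(h_A^{-1}(\alpha^2)+o(1)\big)H\quad\text{for hard schemes},\qquad\big(2\alpha^2+o(1)\big)\frac{H}{\log_AH}\quad\text{for $\eta$-soft schemes}.$$

*(b) Let $t=\lceil H^\theta\rceil$ for fixed $\theta\in(0,1)$. The best expected reward of an $\eta$-soft scheme, divided by that of a hard scheme, tends to $\sqrt{\theta/(2-2\theta)}$. This limit exceeds 1 exactly when $\theta>2/3$.*

Policy iteration is the limit of policy mirror descent as the step size grows. In discounted MDPs, no step sizes improve on its worst-case rate (Johnson et al., 2023). On a typical token tree, bounded steps on the right windows beat it by an unbounded factor.

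### 4.2 Cost Analysis Compared with BoN

IRO also searches at test time. Say that a search *expands* a prefix when it evaluates $V_0,\dots,V_{t-1}$ at all of its children. A search *of width $K$* starts at the root and proceeds level by level. At each later depth it expands at most $K$ of the prefixes just evaluated. It outputs an evaluated leaf.

**Proposition 1.** *Let $V_0,\dots,V_{t-1}$ come from a hard scheme, where $1\le t\le H$.*

*(a) Under Assumption 1, the reward of every search of width $K$ is stochastically dominated by $\mathrm{BoN}(N_{t,K})$, where*

$$N_{t,K}=N_{t-1}+(A-1)^t\sum_{h=0}^{H-1}\min\{K,A^h\}\binom{H-h-1}{t-1}\ \le\ KN_t.$$

*Equality in law holds for the greedy scheme followed by top-$K$ beam search on $V_{t-1}$.*

*(b) Consider any decoder that evaluates these value functions at $Q\ge1$ adaptively chosen prefixes and then outputs a response. Under Assumption 1, its reward is stochastically dominated by $\mathrm{BoN}(QN_{t-1}+1)$. Under Assumption 2, its expected reward is at most $\sqrt{2\log(QN_t)}+C(A)\sqrt{\log H}$.*

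For fixed $t$, each query is worth only polynomially many samples, whatever the search strategy.

The next bound needs no assumption on the base model, and it allows the reward to have a structured part.

**Proposition 2.** *Let $r=r_0+\xi$, where $r_0$ is fixed and the $\xi(y)$ are independent with common law $\nu$. Suppose that all possible rewards lie in an interval of length $R$. Fix any $\pi_0$, any $\eta$-soft scheme and $t\ge1$, and let $Y$ be a response drawn from $\pi_t$. Then, for every Borel set $E$,*

$$\Pr[\xi(Y)\in E]\le\Gamma\,\nu(E),\qquad\Gamma=\Big(e\Big(1+\frac{A\eta RH}{4t}\Big)\Big)^t.$$

*If $r_0=0$ and $\nu$ has no atoms, then $\Pr[r(Y)=J^*]\le(1+\Gamma H\log A)A^{-H}$.*

BoN satisfies the first inequality with $N$ in place of $\Gamma$. If $\xi$ models independent errors of a reward model, the inequality limits how much IRO can exploit them.

The second inequality gives a lower bound on the number of rounds. For fixed $A$, and $\eta R$ polynomial in $H$, drawing the optimal response with constant probability takes $\Omega(H/\log H)$ value functions.

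Our lower bounds use the form of the update rule, and this cannot be avoided.

**Proposition 3.** *Suppose $\pi_0$ has full support and the optimal response is almost surely unique. For every $\epsilon>0$ there are two rules with the following properties. The first determines $\pi_1(\cdot\mid s)$ from $V_0$ at the children of $s$. The second determines $\pi_2(\cdot\mid s)$ from $V_0$ and $V_1$ at those children. They satisfy $\Pr[J(\pi_2)=J^*]\ge1-\epsilon$.*

**Remark 4.1.** The construction stores an exponential moment of the reward in the difference $V_1-V_0$. It needs the values to very high precision, and it lies in neither of our classes.

## 5 Conclusion

On random rewards, the worth of a list of value functions can be computed. The best hard scheme matches BoN over a Hamming ball. This is exact from a deterministic start, and holds to leading order in the Gaussian model. In that model, the best soft scheme with bounded coefficients matches $t^{(1/2+o(1))t}$ samples until it exhausts the tree. Both classes need a nearly linear number of value functions to approach the optimum.

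Three questions remain open.

- Theorem 3(a) applies to the update (1), but our matching algorithm uses windows. We have not shown that (1) with a constant temperature attains the bound.
- Our bounds weaken when the coefficients are finite but superpolynomial in $H$.
- We treat beam search at test time only. We do not cover value functions trained on the outputs of a wide beam.

## Appendix A: Related Work

### A.1 Test-Time Alignment

Rohatgi et al. (2025), Zhu and Lu (2026) and Golowich et al. (2026) take an approximate value function as given and study the cost of sampling with it. Our value functions are exact. The obstacle here is that they evaluate earlier policies.

### A.2 Policy Optimization

The update (1) is the natural policy gradient. Convergence rates appear in Agarwal et al. (2021) and Xiao (2022), and for finite horizons in Barua and Khodadadian (2026). Johnson et al. (2023) prove matching worst-case upper and lower bounds in discounted MDPs. These results do not determine performance on random trees, and they do not separate hard from soft updates there.

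Building a policy backward in time, as Algorithm 1 does, is the idea of Bagnell et al. (2003). Their method handles one position per round. Our analysis shows that a round can handle about $\frac12\log_At$ positions.

### A.3 Rollouts and Random Trees

The closest work to Theorem 1 concerns rollouts. Bertsekas et al. (1997) show that one level of rollout, from a deterministic base policy, ends at the best completion it examines. In the breakthrough problem of Bertsekas (2005), one level gains a factor proportional to the depth of a random tree. Mastin and Jaillet (2015) analyze rollouts on random knapsack instances.

The greedy scheme is the iterated rollout of Yan et al. (2004), a relative of the nested search of Cazenave (2009). The rough cost $(AH)^t$ of $t$ nested levels is well known. Hamming balls also arise, by design, in limited discrepancy search (Harvey and Ginsberg, 1995). We are not aware of an earlier statement of the exact laws in Theorem 1 and Proposition 1, or of the rates in Theorems 2 and 3.

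Assumption 2 is the random energy model of Derrida (1981). Addario-Berry and Maillard (2020) prove query lower bounds for its correlated generalizations. A query count does not directly control soft schemes, where a single exact value depends on every leaf below it. We instead change one reward at a time, as in the stability analysis of Bousquet and Elisseeff (2002).

## Appendix B: Proofs for Hard Schemes

### B.1 Proof of Theorem 1

**The rewards that a value depends on.** Define sets of leaves as follows. Put $\mathcal R_{-1}(s)=\emptyset$. For $t\ge0$, put $\mathcal R_t(y)=\{y\}$ at a leaf. At any other prefix, put

$$\mathcal R_t(s)=\mathcal R_t(s\pi_t(s))\ \cup\bigcup_{a\ne\pi_t(s)}\mathcal R_{t-1}(sa).\tag{3}$$

The union is disjoint. With $N_{-1}(\cdot)=0$, Pascal's rule gives

$$N_t(k)=N_t(k-1)+(A-1)N_{t-1}(k-1).\tag{4}$$

Hence $|\mathcal R_t(s)|=N_t(k)$ at height $k$, whatever the rewards are.

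We also have

$$\mathcal R_t(s)\ \subseteq\ \bigcup_a\mathcal R_t(sa)\ \subseteq\ \mathcal R_{t+1}(s).\tag{5}$$

Indeed, the sets increase with $t$ at leaves. If they increase with $t$ at every child of $s$, then (3) gives both inclusions at $s$. So (5) follows by induction on the height.

The following procedure $\mathrm{Eval}(s,t)$ computes $V_0(s),\dots,V_t(s)$.

- At a leaf, read its reward.
- Otherwise, if $t\ge1$, call $\mathrm{Eval}(sa,t-1)$ for every $a$. The tokens $\pi_0(s),\dots,\pi_t(s)$ are now known. Then call $\mathrm{Eval}(s\pi_t(s),t)$.

By (3) and (5), the procedure reads exactly the leaves in $\mathcal R_t(s)$. These include the leaf that $\pi_t$ reaches from $s$. Each leaf that it reads is determined by the rewards read earlier.

**Part (a).** Run $\mathrm{Eval}$ at the root for $t=0,1,\dots,H$. Let $Z_1,\dots,Z_{A^H}$ be the rewards in the order in which their leaves are first read. By Lemma 1, this sequence has the same law as the rewards in a fixed order. By (5), its first $N_t$ terms are the rewards in $\mathcal R_t(\text{root})$. Therefore

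$$J(\pi_t)\le\max_{j\le N_t}Z_j.\tag{6}$$

The position of the unique maximum of the sequence is uniform. This proves (a).

**Part (b).** For the greedy scheme, we claim that

$$V_t(s)=\max\{r(y):y\in\mathcal R_t(s)\}.\tag{7}$$

This is clear at leaves and for $t=0$. Otherwise, put $a^*=\pi_t(s)$ and assume the claim at the children of $s$. For every $a$,

$$V_t(s)=V_t(sa^*)\ge V_{t-1}(sa^*)\ge V_{t-1}(sa).$$

The first inequality holds because the sets increase with $t$. The second is the greedy choice. Together with (3), this proves (7).

Thus (6) is an equality for all $t$ simultaneously. The probability of being optimal by round $t$ is

$$\frac{N_t}{A^H}=\sum_{j\le t}\binom Hj\Big(1-\frac1A\Big)^j\Big(\frac1A\Big)^{H-j}.\qquad\blacksquare$$

### B.2 Proof of Theorem 2

Constants in this proof depend only on $A$. Put $d=\lceil\log_AH\rceil$, and call each subtree of height $d$ a *block*. A block has $W=A^d\in[H,AH]$ leaves.

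Write each reward as the mean of its block plus a residual. By Gaussianity, the residual vectors of the blocks are i.i.d. and independent of the block means. Let $\varepsilon$ be the largest absolute block mean. Lemma 4 gives

$$\mathbb E\varepsilon\le\sqrt{2\log(2A^H)/W}=O(1).$$

Condition on all block means. This fixes $V_0$ at heights at least $d$, so it fixes the deterministic policy $\pi_1$ above the blocks.

Apply the procedure of B.1 to the tree of depth $H-d$ whose leaves are the blocks, with $\pi_{i+1}$ in the role of $\pi_i$. Reading a block means revealing its residual vector, which determines all values inside it. The procedure computes $J(\pi_t)$ after reading exactly

$$N'=N_{t-1}(H-d)$$

blocks. By Lemma 1, their residual vectors are i.i.d. with the original law.

**Upper bound.** The response of $\pi_t$ lies in a block that was read. Every residual is a centered Gaussian of variance at most 1. Hence

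$$\mathbb EJ(\pi_t)\le\mathbb E\varepsilon+\sqrt{2\log(N'W)}\le\sqrt{2\log N_t}+O(\sqrt{\log H}).$$

**Lower bound.** The greedy scheme satisfies $V_{i+1}\ge V_i$. This follows by induction on the height, since

$$V_{i+1}(s)=V_{i+1}(s\pi_{i+1}(s))\ge V_i(s\pi_{i+1}(s))=\max_aV_i(sa)\ge V_i(s).$$

The induction that proved (7) now shows that $J(\pi_t)\ge V_1(\omega)$ for the root $\omega$ of every block that was read.

Adding a constant to a block does not change $\pi_1$ inside it. So $V_1(\omega)$ is the block mean plus a function of the residual vector. Compare the blocks that were read with $N'$ fixed blocks $\omega_1,\dots,\omega_{N'}$. Their residuals have the same joint law, and so

$$\mathbb EJ(\pi_t)\ge\mathbb E\max_{j\le N'}V_1(\omega_j)-2\,\mathbb E\varepsilon.$$

In a fixed block, the event that $\pi_1$ reaches $y$ is increasing in $r(y)$ when the other rewards are held fixed. Lemma 5 gives

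$$\Pr[V_1(\omega_j)>x]\ge\sum_y\Pr[\pi_1\text{ reaches }y]\,\Pr[r(y)>x].$$

Thus $V_1(\omega_j)$ stochastically dominates a standard Gaussian. These variables are independent, so $\mathbb EJ(\pi_t)\ge\sqrt{2\log N'}-O(1)$.

Finally, $N_t(k)\le AN_t(k-1)$ by (4), and $N_t(k)\le(1+Ak)N_{t-1}(k)$ by the definition. Therefore $N_t\le W(1+AH)N'$. It follows that $\sqrt{2\log N'}\ge\sqrt{2\log N_t}-O(\sqrt{\log H})$. ∎

### B.3 Proof of Proposition 1

**Part (a).** Begin by reading $\mathcal R_{t-1}(\text{root})$, and answer each evaluation with $\mathrm{Eval}(\cdot,t-1)$.

Suppose a prefix $s$ of height $k$ is about to be expanded. All earlier reads below $s$ came from evaluating $s$ or its ancestors. By the first inclusion in (5), they form exactly $\mathcal R_{t-1}(s)$. By (4), the number of new leaves read in the expansion is

$$AN_{t-1}(k-1)-N_{t-1}(k)=(A-1)^t\binom{k-1}{t-1}.$$

At most $\min\{K,A^h\}$ prefixes are expanded at depth $h$. So at most $N_{t,K}$ leaves are read, and Lemma 1 gives the domination. The identity $\sum_{h<H}\binom{H-h-1}{t-1}=\binom Ht$ gives $N_{t,K}\le KN_t$.

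Top-$K$ beam search reads exactly $N_{t,K}$ leaves. For the greedy scheme, the best score at each depth equals the largest reward read so far. This follows by induction from (5) and (7), because the best prefix is always expanded. At the last depth the scores are the rewards, so the search returns the best leaf read.

**Part (b).** Under Assumption 1, each query reads at most $N_{t-1}$ leaves, and the output adds at most one. Apply Lemma 1.

Under Assumption 2, condition on the block means as in B.2. Each query reads at most $N'$ blocks, and the output adds at most one. So the expected reward is at most $\mathbb E\varepsilon+\sqrt{2\log((QN'+1)W)}$, which implies the claim. ∎

## Appendix C: Proofs for Soft and Unrestricted Schemes

### C.1 Proof of Proposition 2

Fix the rewards $r$ and a number $z$ in the support of $\nu$. For each leaf $y$, let $r^y$ be $r$ with its value at $y$ replaced by $r_0(y)+z$.

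Let $\mu_i^s$ be the law of the response that $\pi_i$ produces from $s$. Let $\mu_i^{s,y}$ and $V_i^y$ be the corresponding law and value when the whole scheme is run on $r^y$. Define

$$M_i(s)=1+\sum_{y\text{ below }s}\mathrm{TV}(\mu_i^{s,y},\mu_i^s).$$

Since $|V_i^y(s)-V_i(s)|\le R\,\mathrm{TV}(\mu_i^{s,y},\mu_i^s)+R\,\mu_i^s(y)$, we have

$$\sum_{y\text{ below }s}|V_i^y(s)-V_i(s)|\le R\,M_i(s).\tag{8}$$

Suppose $y$ lies below $sa$. At $s$, only the exponent of token $a$ in (2) changes. Among the children of $s$, only $sa$ has a changed continuation. Lemma 2(a) and the triangle inequality give

$$\mathrm{TV}(\mu_i^{s,y},\mu_i^s)\le\pi_i(a\mid s)\,\mathrm{TV}(\mu_i^{sa,y},\mu_i^{sa})+\frac\eta4\sum_{i'<i}|V_{i'}^y(sa)-V_{i'}(sa)|.$$

Sum over $y$ and use (8):

$$M_i(s)\le\sum_a\pi_i(a\mid s)M_i(sa)+\frac{\eta R}4\sum_a\sum_{i'<i}M_{i'}(sa).$$

At leaves, $M_i=1$. Take the maximum over each height and apply Lemma 3 with $c=A\eta R/4$ and $c'=0$. This yields

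$$\sum_y\mu_t^{\mathrm{root},y}(y)\le M_t(\mathrm{root})\le\Gamma$$

for every $r$ and $z$. By independence of the $\xi(y)$,

$$\Pr[\xi(Y)\in E]=\int_E\mathbb E\Big[\sum_y\mu_t^{\mathrm{root},y}(y)\Big]\nu(dz)\le\Gamma\,\nu(E).$$

For the last claim, let $E$ be an upper tail of mass $q=A^{-H}H\log A$. The optimal reward lies outside $E$ with probability $(1-q)^{A^H}\le A^{-H}$. Hence $\Pr[r(Y)=J^*]\le\Gamma q+A^{-H}$. ∎

### C.2 Proof of Theorem 3(a)

We use Proposition 2 up to height $O(t\log t)$. Above that height, sibling values are too close for reweighting to gain more than a constant.

For a prefix $s$ of height $k$, let $m(k)=\mathbb EV_t(s)$, and let $\sigma_i(k)$ be the standard deviation of $V_i(s)$. These do not depend on the choice of $s$, and the value vectors of its children are i.i.d. Let $S_k$ be the largest absolute reward below $s$. Put

$$b_k=2\sqrt{k\log A},\qquad\Gamma_k=\Big(e\Big(1+\frac{A\eta b_kk}{t}\Big)\Big)^t.$$

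Lemma 4 and a union bound give

$$\Pr[S_k>b_k]\le A^{-k},\qquad\mathbb E(S_k-b_k)_+^2\le A^{-k}.\tag{9}$$

**Bounding the mean.** Clip the rewards below $s$ to $[-b_k,b_k]$ and run the scheme on the clipped rewards. Let $\bar m$ be the resulting expected value at $s$.

A clipped standard Gaussian has moment generating function at most $e^{\lambda^2/2}$. So Jensen's inequality and Proposition 2 give $e^{\lambda\bar m}\le\Gamma_ke^{\lambda^2/2}$ for all $\lambda>0$. Therefore $\bar m\le\sqrt{2\log\Gamma_k}$.

The clipped and unclipped values differ by at most $(S_k+b_k)\mathbf 1\{S_k>b_k\}$. By (9), this has mean at most $A^{-k/2}+2b_kA^{-k}\le3$. Thus

$$m(k)\le\sqrt{2\log\Gamma_k}+3.\tag{10}$$

**Bounding the fluctuations.** Write $V_i(s)=\frac1A\sum_aV_i(sa)+\Xi$. Then $|\Xi|$ is at most $2S_k$ times the total variation distance between $\pi_i(\cdot\mid s)$ and the uniform law. By Lemma 2(a),

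$$|\Xi|\le\frac{\eta b_k}2\sum_{i'<i}\operatorname{osc}_aV_{i'}(sa)+2(S_k-b_k)_+.$$

For any vector $z$ and number $c$, we have $(\operatorname{osc}z)^2\le2\sum_a(z_a-c)^2$. So the oscillation of $V_{i'}$ has $L^2$ norm at most $\sqrt{2A}\,\sigma_{i'}(k-1)$. With (9), this gives

$$\sigma_i(k)\le A^{-1/2}\sigma_i(k-1)+\eta b_k\sqrt A\sum_{i'<i}\sigma_{i'}(k-1)+2A^{-k/2}.$$

Apply Lemma 3 to $f_i(j)=A^{j/2}\sigma_i(j)$, with $c=A\eta b_k$ and $c'=2$. This is valid because $b_j\le b_k$ for $j\le k$. We obtain

$$\sigma_t(k)\le(1+2k)A^{-k/2}\,\Gamma_k.\tag{11}$$

**Removing the horizon.** We have $\log\Gamma_k\le t\log(C_1k^{3/2})$ for some $C_1=C_1(A,\eta)$. Put $k_*=\lceil C_2t\log t\rceil$. If $C_2=C_2(A,\eta)$ is large enough, then $\Gamma_k\le A^{k/4}$ for all $k\ge k_*$.

A value is at most the largest value of a child. For $k\ge k_*$, (11) therefore gives

$$m(k+1)-m(k)\le\sqrt A\,\sigma_t(k)\le\sqrt A\,(1+2k)A^{-k/4}.$$

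These increments have a bounded sum. Apply (10) at height $\min\{H,k_*\}$ to get

$$m(H)\le\sqrt{2\log\Gamma_{k_*}}+O(1).$$

Finally, $b_{k_*}k_*/t=O(\sqrt t\log^{3/2}t)$, so $2\log\Gamma_{k_*}\le t\log t+O(t\log\log t)$. ∎

### C.3 Proof of Theorem 3(b)

Constants depend only on $A$ and $\eta$, and $t$ is sufficiently large.

**One round as a recursion.** The policy $\pi_i$ is uniform above height $k_i$. Later rounds do not change it at or below that height. Let $X_i$ have the law of $V_i$ at height $k_i$. Then $X_0$ is standard Gaussian and $\mathbb EJ(\pi_t)=\mathbb EX_t$.

Take a prefix of height $k_{i+1}$. Its descendants $y$ at height $k_i$ have values $z_y$ that are independent copies of $X_i$. Its own value after the round is

$$X_{i+1}=\Psi(z):=\sum_yq_z(y)\,z_y.$$

Here $q_z(v)$ is the probability that the following walk visits $v$. The walk moves to each child with probability proportional to $\exp(\eta\cdot\text{average of }z\text{ below that child})$.

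**Step 1: spread in the values forces a gain.** Let $p_i=\Pr[|X_i-X_i'|>1]$, where $X_i'$ is an independent copy.

Group the coordinates of $z$ by their parent $v$, and write $z^v\in\mathbb R^A$ for each group. With $\Lambda$ as in Lemma 2(b),

$$\Psi(z)\ge\sum_vq_z(v)\Lambda(z^v).$$

Both $q_z(v)$ and $\Lambda(z^v)$ are nondecreasing in every coordinate of $z^v$. Apply Lemma 5 conditionally on the other groups, and use $\sum_vq_z(v)=1$. Then Lemma 2(b) gives

$$\mathbb EX_{i+1}\ge\mathbb E\Lambda(z^v)\ge\mathbb EX_i+c_0p_i.\tag{12}$$

In particular, the means are nondecreasing. Put

$$u=\sqrt{2k_{t_1}\log A+2\log t}=O(\sqrt{t\log t}).$$

A value is at most the best reward below it, so $\mathbb EX_{t_1}\le u$. Hence

$$\sum_{i<t_1}p_i\le u/c_0.\tag{13}$$

**Step 2: a large value crosses a window.** Define

$$D=A^\ell,\qquad\gamma=\frac{3\log t}\eta,\qquad\Delta=D(\gamma+2),\qquad x_i=u+\Delta+1-\frac it,\qquad\rho_i=\Pr[X_i\ge x_i].$$

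Then $D\le\sqrt t/\log^3t$ and $\Delta=O(\sqrt t/\log^2t)$. Also $u+\Delta\le x_i\le t$ for $0\le i\le t$.

Call a position $y$ *receptive* for $z$ if two conditions hold:

- every coordinate of $z$ lies in $[-t,u]$;
- replacing $z_y$ by any number at least $x_i$ makes $\Psi\ge x_{i+1}$.

Replacing $z_y$ by an independent copy of $X_i$ preserves the law of $z$. Therefore

$$\Pr[\Psi(z)\ge x_{i+1},\text{ and }z_y\text{ is the only coordinate above }u]\ \ge\ \rho_i\Pr[y\text{ is receptive}].$$

The events on the left are disjoint for different $y$. Summing gives

$$\rho_{i+1}\ge\rho_i\,\mathbb E[\text{number of receptive positions}].\tag{14}$$

Now let all coordinates of $z$ lie in $[-t,u]$. Suppose that after the replacement, each child on the path to $y$ has an average at least $\gamma$ above those of its siblings. Then the walk misses $y$ with probability at most $A\ell e^{-\eta\gamma}=A\ell/t^3$. So

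$$\Psi\ge x_i-(x_i+t)A\ell/t^3\ge x_{i+1}.$$

The replacement raises $z_y$ by at least $\Delta$. It therefore raises every average containing $y$ by at least $\Delta/D=\gamma+2$. For such $z$ we conclude:

1. The position reached by always moving to a child of largest average is receptive.
2. If $\operatorname{osc}z\le2$, then every position is receptive.
3. If the window has length one, then every position is receptive. In this case the new coordinate exceeds all others by at least $\Delta$.

**Step 3: the long windows.** Let $i<t_1$. By Lemma 4, all rewards below the window lie in $[-u,u]$ except with probability at most $A^{k_{t_1}}e^{-u^2/2}=1/t$. Comparing each coordinate with the first one gives $\Pr[\operatorname{osc}z>2]\le Dp_i$.

Put $\epsilon_i=1/t+Dp_i$. By (14) and items 1 and 2,

$$\rho_{i+1}\ge\rho_i\max\{1/2,\ D(1-\epsilon_i)\}\ge\rho_i\,D\,(2D)^{-2\epsilon_i}.$$

For the last inequality, use $1-\epsilon_i\ge e^{-2\epsilon_i}$ when $\epsilon_i\le1/2$, and use the first term of the maximum otherwise.

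Multiply these bounds. We have $t_1\log D=u^2/2-\log t$, and Lemma 4 gives $\log\rho_0\ge-(u+\Delta+2)^2/2-1$. With (13),

$$\log\rho_{t_1}\ \ge\ -O\big(u\Delta+\Delta^2+Du\log t\big)\ \ge\ -O\big(t/\log^{3/2}t\big).\tag{15}$$

**Step 4: the short windows.** We claim that $\Pr[X_i>u]\ge1/(4A)$ for some $i$ with $t_1\le i\le t_1+t_2/2$.

Suppose not. We have $\Pr[X_i<-t]\le A^{k_t}e^{-t^2/2}=o(1)$. So in each of these rounds, all $A$ coordinates of $z$ lie in $[-t,u]$ with probability at least $2/3$. By (14) and item 3,

$$\rho_{i+1}\ge\frac{2A}3\rho_i\ge\frac43\rho_i.$$

There are $\Omega(t/\log t)$ such rounds. Together with (15), this produces a probability larger than 1. The claim follows.

Fix such an $i$, and put $j=\lceil\log_At\rceil\le t_2/2$. Let $X^*$ be the largest of the $A^j$ values at height $k_i$ below a prefix of height $k_{i+j}$. Applying Lemma 2(b) in each of these $j$ rounds gives

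$$X_{i+j}\ge X^*-j\log A/\eta.$$

Since $A^j\ge t$, we have $\Pr[X^*\le u]\le e^{-t/(4A)}$. By (9), $\|X_i\|_2=O(t)$. The Cauchy–Schwarz inequality now gives

$$\mathbb E(u-X^*)_+\le\|u-X_i\|_2\,e^{-t/(8A)}=o(1).$$

The means are nondecreasing, so $\mathbb EX_t\ge u-O(\log t)$. Finally,

$$u^2\ge2t_1\ell\log A\ge t\log t-O(t\log\log t).\qquad\blacksquare$$

### C.4 Proof of Corollary 1

Lemma 4 gives $\mathbb EJ^*=(1+o(1))\sqrt{2H\log A}$. By Stirling's formula, for fixed $\tau\in(0,1-1/A]$,

$$\log N_{\lfloor\tau H\rfloor}=(h_A(\tau)+o(1))H\log A.$$

Theorem 2 then gives the first formula in (a).

The best soft reward is nondecreasing in $t$, since a scheme may repeat a policy. By Theorem 3, the soft threshold satisfies $t\log t=(2\alpha^2+o(1))H\log A$. This gives the second formula.

For $t=\lceil H^\theta\rceil$, we have $2\log N_t=(2-2\theta+o(1))\,t\log H$ and $t\log t=(\theta+o(1))\,t\log H$. Theorems 2 and 3 give (b). ∎

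### C.5 Proof of Proposition 3

Fix $\lambda>0$ and put $\phi(v)=e^{\lambda v}$. At a prefix $s$, define

$$G(s)=\sum_a\pi_0(a\mid s)\phi(V_0(sa))-\phi(V_0(s)),\qquad w(s)=\frac{G(s)}{\operatorname{Var}_{a\sim\pi_0(\cdot\mid s)}V_0(sa)}.$$

If the variance is zero, then $G(s)=0$, and we set $w(s)=0$. Both quantities are functions of the values $V_0(sa)$. For a parameter $\delta$, let

$$\pi_1(a\mid s)\propto\pi_0(a\mid s)\exp\big(\delta\,w(s)V_0(sa)\big).$$

Let $\dot V$ be the derivative of $V_1$ with respect to $\delta$ at $\delta=0$. It vanishes at leaves. Differentiating the Bellman equation gives

$$\dot V(s)=\sum_a\pi_0(a\mid s)\dot V(sa)+G(s).$$

Let $F(s)$ be the mean of $e^{\lambda r(y)}$ when $\pi_0$ completes $s$. The function $F-\phi(V_0)$ satisfies the same recursion and also vanishes at leaves. So it equals $\dot V$, and

$$\phi(V_0(s))+\frac{V_1(s)-V_0(s)}\delta\ \longrightarrow\ F(s)\qquad(\delta\to0).$$

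Let $\pi_2$ move to the child that maximizes the expression on the left.

Fix rewards with a unique optimum. For all large $\lambda$, each prefix of the optimal response has a strictly larger $F$ than its siblings. Choose $\lambda$ so that this holds with probability at least $1-\epsilon/2$. Then choose $\delta>0$ so small that these strict inequalities survive, except with further probability $\epsilon/2$. ∎

## Appendix D: Auxiliary Lemmas

**Lemma 1.** *Read the entries of a finite exchangeable family one at a time, without repetition. Suppose each choice depends only on the entries already read and on independent randomness. Then the sequence read has the same law as the family in a fixed order.*

*Proof.* Condition on the multiset of entries and on the independent randomness. The arrangement is uniform. Given the history, the next entry is therefore a uniform draw from the remaining multiset, whichever position is chosen. ∎

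A procedure that stops early can be padded with further reads.

**Lemma 2.** *Let $z\in\mathbb R^A$ have average $\bar z$.*

*(a) If $p$ is a distribution and $p'_a\propto p_ae^{z_a}$, then $\mathrm{TV}(p,p')\le(\operatorname{osc}z)/4$.*

*(b) Let $q_a\propto e^{\eta z_a}$ and $\Lambda(z)=\frac1\eta\log\big(\frac1A\sum_ae^{\eta z_a}\big)$. There is a constant $c_0=c_0(A,\eta)>0$ such that*

$$\sum_aq_az_a\ \ge\ \Lambda(z)\ \ge\ \max\Big\{\max_az_a-\frac{\log A}\eta,\ \ \bar z+c_0\mathbf 1\{\operatorname{osc}z>1\}\Big\}.$$

*Proof.* (a) Interpolate by $p^\theta_a\propto p_ae^{\theta z_a}$. For any set $E$, the derivative of $p^\theta(E)$ is the covariance of $\mathbf 1_E$ and $z$ under $p^\theta$. Its absolute value is at most $\frac12\cdot\frac12\operatorname{osc}z$.

(b) The difference $\sum_aq_az_a-\Lambda(z)$ equals $\mathrm{KL}(q\,\|\,\text{uniform})/\eta\ge0$. Keeping only the largest term in $\Lambda$ gives the first lower bound. For the second, put $\psi(x)=e^x-1-x\ge0$. Then

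$$e^{\eta(\Lambda(z)-\bar z)}=1+\frac1A\sum_a\psi\big(\eta(z_a-\bar z)\big).$$

If $\operatorname{osc}z>1$, then some $|z_a-\bar z|$ exceeds $1/2$. Its term in the sum is at least $\psi(-\eta/2)>0$. ∎

**Lemma 3.** *Let $t,k\ge1$, $c>0$ and $c'\ge0$. Suppose that $f_i(0)\le1$ and*

$$f_i(j)\le f_i(j-1)+c\sum_{i'<i}f_{i'}(j-1)+c'$$

*for $0\le i\le t$ and $1\le j\le k$. Then $f_t(k)\le(1+c'k)\big(e(1+ck/t)\big)^t$.*

*Proof.* Put $\lambda=1+ck/t$. Then $c\sum_{i'<i}\lambda^{i'}\le(t/k)\lambda^i$. Induction on $j$ gives

$$f_i(j)\le(1+c'j)\,\lambda^i\,(1+t/k)^j.$$

Finally, $(1+t/k)^k\le e^t$. ∎

## Appendix E: Technical Lemmas

The following facts are standard.

**Lemma 4 (Gaussian estimates).** *For a standard Gaussian $Z$ and $x\ge0$,*

$$\Pr[|Z|>x]\le e^{-x^2/2},\qquad\mathbb E(|Z|-x)_+^2\le e^{-x^2/2},\qquad\Pr[Z\ge x]\ge e^{-(x+1)^2/2-1}.$$

*The maximum of $n$ centered Gaussians of variance at most $\sigma^2$ has mean at most $\sigma\sqrt{2\log n}$. For $n$ independent standard Gaussians, the mean of the maximum is at least $\sqrt{2\log n}-O(1)$.*

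**Lemma 5 (Harris, 1960).** *Let $f$ and $g$ be square-integrable, coordinatewise nondecreasing functions of finitely many independent real random variables. Then $\mathbb E[fg]\ge\mathbb Ef\cdot\mathbb Eg$.*
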